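\documentclass[10pt]{article}
\usepackage{a4wide,amsmath,amssymb}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Proof}{\noindent\underline{\it Proof:} }
\newcommand{\QED}{\hfill$\square$\medskip}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Fingerprinting capacity\\ against segment-wise averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent{\it
We study fingerprinting when a segment holds a watermark of $d$ real samples and norm at most~1. In each segment, $c$ colluders may form any convex combination of their versions and add noise of norm at most $\eps$, where $0<\eps\le 1/4$. For all $c$ and $d$ we prove that the capacity for catching one colluder is $d\min\{c,d,\eps^{-2}\}/c^2$ nats per segment, up to a factor $O(\ln^3(1/\eps))$ in either direction.

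For $c>d$, such a segment can enforce the $q$-ary Marking Assumption on at most $d+1$ symbols, which gives a rate of order $d/c^2$. Our codes reach order $d^2/c^2$ when $\eps\le1/d$ and $c\ge d\ln d$. In that regime, reducing a segment to one symbol under the Marking Assumption loses a factor of order~$d$.}
\end{abstract}

\section{Introduction}

\subsection{Segments, symbols and collusion}

A distributor who wants to trace leaks gives each of $n$ users a differently watermarked copy. A coalition of $c$ users may combine its copies, and the distributor must still identify one of its members. The usual design cuts the content into segments and hides one of $q$ symbols in each. A code is then built on the $q$-ary \emph{Marking Assumption}, also called the restricted digit model: the symbol detected in a segment is one that some colluder received there.

Large alphabets make such codes shorter, but they need room in the content and must survive signal processing. The most basic processing available to a coalition is weighted averaging. It leaves the content intact, and the weights can be chosen afresh in every segment. We ask how much tracing information a segment of $d$ samples can carry against this attack, when the alphabet, the detector and the code may all be chosen freely.

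\subsection{Related work: alphabets and averaging}

Tardos \cite{Tardos} constructed binary codes of length $O(c^2\ln n)$. Boesten and \v{S}kori\'{c} \cite{BS} solved the $q$-ary mutual information game for fixed $q$, large $c$ and smooth attacks. Its value is $(q-1)/(2c^2)$ nats per segment. They cautioned that the usable $q$ depends on the embedding and on the signal-level attack, and that remark is our starting point. The combined digit model \cite{CDM} incorporates averaging through a detector that may report several of the $q$ symbols. Its capacity game was studied in \cite{BS2,HM}, and a concrete embedding is given in \cite{XFF}. These works take the alphabet and the detector as given.

Another line of work treats the content as one long vector. It includes Gaussian fingerprints \cite{Kilian}, anti-collusion codes \cite{Trappe,Vorobyev}, and the limit imposed by averaging followed by noise \cite{EKK}. The anti-collusion codes assume that the same weights are used throughout the content. When the weights may change every $d$ samples and $c$ is large, the earlier codes known to us achieve a rate of order $d/c^2$ per segment.

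The colluders' task resembles the problem of finding a point in a convex hull with differential privacy \cite{BMNS,KSS}. Bun, Ullman and Vadhan \cite{BUV} showed how private algorithms yield attacks on fingerprinting codes. The sample bounds in \cite{BMNS,KSS} grow like $d^{2.5}$ and $d^4$, which is too fast for our purpose, so we construct an attack directly.

\subsection{Contributions and outline}

Let watermarks have norm at most 1 per segment, and let the colluders add noise of norm at most $\eps\in(0,1/4]$ per segment. We prove that the capacity for catching one colluder, in the limit $n\to\infty$, is
\[
 \frac{d\,\min\{c,\,d,\,\eps^{-2}\}}{c^2}\quad\text{nats per segment,}
\]
up to a factor $O(\ln^3(1/\eps))$ in either direction. This holds for every $c$ and $d$. The lower bound covers attacks with arbitrary memory and needs no smoothness assumption. The upper bound covers all codes, bias-based or not.

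For large coalitions and small noise the capacity is thus quadratic in $d$, up to these logarithms. The reason is as follows. Split the users into $a$ groups and give each group its own binary Tardos code. Each code faces about $c/a$ colluders, so it needs about $(c/a)^2\ln n$ positions. If every forged segment exposes $k$ positions, in groups of the colluders' choosing, then about $c^2\ln n/(ak)$ segments suffice. An alphabet of $d$ symbols gives $a\approx d$ and $k=1$. One bit per sample gives $a=1$ and $k=d$. We construct signals for which $a$ and $k$ are both of order~$d$.

Section~\ref{sec:prelim} defines the model and collects general lemmas. Section~\ref{sec:code} constructs the code. Section~\ref{sec:attack} gives the matching attacks and the main theorem, and Section~\ref{sec:disc} discusses its meaning and its limits.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

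Vectors are in boldface. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\mathcal B$ for the closed unit ball of $\R^d$, and $[a]=\{1,\ldots,a\}$. The Kullback--Leibler divergence is $\KL(\cdot\|\cdot)$, and information is measured in nats. All maps are Borel measurable. Throughout, $c,d\ge1$ are integers, $0<\eps\le1/4$, and
\[
 s\triangleq\min\{c,d,\eps^{-2}\}.
\]

\subsection{Fingerprinting with vector-valued symbols}

A code for $n$ users and $m$ segments uses a secret random key to assign each user a sequence of $m$ vectors in $\mathcal B$. The host content is known to the distributor and is left out of the notation. Given the key and a forgery in $(\R^d)^m$, the decoder accuses one user.

\subsection{The collusion attack}

A coalition is a nonempty set of at most $c$ users, chosen independently of the key. Its forgery may be any randomized function of all its vectors, subject to one constraint. If the coalition holds $\vec x_1,\vec x_2,\ldots$ in a segment, then its output $\vec y$ in that segment satisfies
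\begin{equation}
 \mathrm{dist}\big(\vec y,\ \mathrm{conv}\{\vec x_1,\vec x_2,\ldots\}\big)\le\eps.
 \label{eq:attack}
\end{equation}
We call two tuples $x=(\vec x_1,\ldots,\vec x_c)$ and $x'$ in $\mathcal B^c$ \emph{neighbours} if they differ in at most one entry.

\subsection{Fingerprinting capacity}

The error of a code is the probability of accusing an innocent user, in the worst case over coalitions and attacks. A rate $R$ is achievable if there are codes with $n=\lceil e^{Rm}\rceil$ whose error tends to zero as $m\to\infty$. The capacity $C_c(d,\eps)$ is the supremum of the achievable rates. We work with this definition directly and do not use a mutual information formula.

\subsection{Useful lemmas}

The first lemma shows how far the usual design can go.

\begin{lemma}
\label{lem:radon}
Let $c>d$. Suppose that $q$ symbols are embedded as points of $\R^d$, and that a detector maps every convex combination of at most $c$ of them to one of the symbols combined. Then $q\le d+1$.
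\end{lemma}

\Proof By Radon's theorem, any $d+2$ points split into two nonempty disjoint sets whose convex hulls meet. Each set has at most $c$ elements. At a common point the detector would have to name a symbol belonging to both. \QED

The formula of \cite{BS} therefore gives at most $d/(2c^2)$ per segment, the same as $d$ binary symbols. The next two lemmas turn attacks into upper bounds. Lemma~\ref{lem:converse} is the standard strong converse argument, applied to one colluder at a time.

\begin{lemma}
\label{lem:converse}
Let $W(\cdot|x)$, for $x\in\mathcal B^c$, be distributions on a finite set $\mathcal Y\subset\R^d$ that obey (\ref{eq:attack}). Suppose that for every $i$ and every choice of the entries other than $\vec x_i$, there is a distribution $Q$ with $\KL(W(\cdot|x)\|Q)\le J$ for all $\vec x_i$. Then $C_c(d,\eps)\le J$.
\end{lemma}

\Proof Take $\delta>0$ and $R>J+2\delta$. Replace each $Q$ by $e^{-\delta}Q+(1-e^{-\delta})\mathrm{Unif}(\mathcal Y)$. Under $W$, the variable $\ln(W/Q)$ now has mean at most $J+\delta$, and its variance is at most a constant $V=V(|\mathcal Y|,\delta)$.

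Form $c$ disjoint sets of $\lfloor n/c\rfloor$ users and draw colluder $i$ uniformly from set $i$. The coalition applies $W$ independently in each segment. Fix $i$, the key and the other colluders. Let $W_u$ be the law of the forgery when colluder $i$ is user $u$. Let $Q^*$ be the product over the segments of the distributions $Q$; it does not depend on $u$. If $\mathcal D_u$ is the set of forgeries that accuse $u$, Chebyshev's inequality gives
\[
 W_u(\mathcal D_u)\le \frac{V}{m\delta^2}+e^{m(J+2\delta)}Q^*(\mathcal D_u).
\]
The sets $\mathcal D_u$ are disjoint. Hence colluder $i$ is accused with probability at most $V/(m\delta^2)+e^{m(J+2\delta)}/\lfloor n/c\rfloor$, which tends to zero. Summing over $i$ shows that the error tends to~1. \QED

From now on $\mathcal Y$ is a maximal $\eps/2$-separated subset of the ball of radius $1+\eps/2$. Rounding a point of that ball to $\mathcal Y$ moves it by at most $\eps/2$. Comparing volumes gives $|\mathcal Y|\le(3+4/\eps)^d\le(5/\eps)^d$.

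\begin{lemma}
\label{lem:reject}
Let $\psi$ map a Euclidean space to $\R^d$. For each $x\in\mathcal B^c$, let $G_x$ be a distribution on that space and $h_x$ a function on it with values in $[0,1]$. Suppose that
\begin{enumerate}
\item $h_x(\vec z)>0$ implies that $\psi(\vec z)$ is within $\eps/2$ of $\mathrm{conv}\{\vec x_1,\ldots,\vec x_c\}$;
\item $G_x(h_x=1)\ge1/2$;
\item all neighbours satisfy $\KL(G_x\|G_{x'})\le J$ and $|h_x-h_{x'}|\le\Delta$, where $\Delta>0$.
\end{enumerate}
Then $C_c(d,\eps)\le16J+64\Delta^2$.
\end{lemma}

\Proof We may assume $\Delta\le1$. The colluders draw $\vec Z\sim G_x$ and accept it with probability $\alpha=h_x(\vec Z)^2/8$, repeating until they accept. They output $\psi(\vec Z)$ rounded to $\mathcal Y$. This obeys (\ref{eq:attack}), and each draw is accepted with probability at least $1/16$.

Let $x'$ be $x$ with $\vec x_i$ replaced by $\vec 0$. As a reference, draw $\vec Z\sim G_{x'}$ and accept with probability $\tilde\alpha=\tilde h^2/8\in(0,1/2]$, where $\tilde h=h_{x'}(\vec Z)+\Delta$. Since $0\le\tilde h-h_x\le2\Delta$, we have $0\le\tilde\alpha-\alpha\le\Delta\tilde h/2$. For given $\vec Z$, the divergence between the two acceptance bits is therefore at most
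\[
 \frac{(\tilde\alpha-\alpha)^2}{\tilde\alpha(1-\tilde\alpha)}\le4\Delta^2 .
\]
So the joint laws of the draw and the bit have divergence at most $J+4\Delta^2$. By the chain rule, the laws of $\vec Z$ conditioned on acceptance have divergence at most $16(J+4\Delta^2)$. Applying $\psi$ and rounding cannot increase it. The reference does not depend on $\vec x_i$, so Lemma~\ref{lem:converse} applies. \QED

\section{Construction of the code}
\label{sec:code}

\subsection{Readable constellations}

We replace the Marking Assumption by a different interface between watermark and code. A \emph{label} is a pair $(i,\vec\zeta)$ consisting of a group $i\in[a]$ and signs $\vec\zeta\in\{\pm1\}^b$. A \emph{claim} is a triple $(i,j,\beta)\in[a]\times[b]\times\{\pm1\}$. It is \emph{true} for a set of labels if the set contains some $(i,\vec\zeta)$ with $\zeta_j=\beta$, and \emph{false} otherwise.

A constellation assigns a point $\vec x(i,\vec\zeta)\in\mathcal B$ to each label. We call it \emph{$(a,k)$-readable} if there is a map, the \emph{reader}, that turns every $\vec y\in\R^d$ into $k$ claims with distinct $j$ and has the following property. Whenever $\vec y$ is within $\eps$ of the convex hull of the points of a set of labels, at most $k/16$ of the claims are false for that set.

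For example, the cube $\vec x(1,\vec\zeta)=\vec\zeta/\sqrt d$ is $(1,d)$-readable with the claims $(1,j,\mathrm{sign}\,y_j)$, where $\mathrm{sign}\,0=1$. A false claim requires noise of at least $1/\sqrt d$ in its coordinate, so at most $\eps^2d\le d/16$ claims are false.

\subsection{From claims to accusations}

The colluders influence which claims are made. We therefore need a score that gains from each true claim, however it was selected, and loses little from a false one. We use the biases of Tardos \cite{Tardos} with added mass near 0 and 1, as in the robust codes of \cite{BUV,SU}. Dividing the users into groups appears in \cite{LOD,BUV}.

\begin{lemma}
\label{lem:code}
If an $(a,k)$-readable constellation exists, then
\[
 C_c(d,\eps)\ge\frac{ak}{19200\,c\,(2c+a\ln a)}.
\]
\end{lemma}

\Proof Put $\nu=32(2c/a+\ln a)\ge1$, $\delta=10^{-3}\nu^{-2}$ and $t=1/(200\nu)$. Let $F$ be the distribution with mass $1/4$ at each of $\delta$ and $1-\delta$, whose remaining mass has a density $\varphi(p)\propto1/\sqrt{p(1-p)}$ on $(\delta,1-\delta)$. On that interval,
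\begin{equation}
 \varphi(p)\ge\frac1{2\pi\sqrt{p(1-p)}}\ge\frac1\pi .
 \label{eq:density}
\end{equation}

\emph{The code.} In each segment draw independent biases $P_{ij}\sim F$. Each user independently receives a uniform group $i$ and independent signs with $\Pr[\zeta_j=1]=P_{ij}$, and is given $\vec x(i,\vec\zeta)$. Segments are independent.

The decoder reads each forged segment. For a claim $(i,j,\beta)$, let $p=P_{ij}$ if $\beta=1$ and $p=1-P_{ij}$ otherwise. Every user in group $i$ adds $t\xi-40t^2$ to their score. Here $\xi=0$ if $p\in\{\delta,1-\delta\}$, and otherwise
\[
 \xi=\frac{\bar F(p)}{\varphi(p)}\cdot\frac{\mathbf 1[\zeta_j=\beta]-p}{p(1-p)},
 \qquad \bar F(p)\triangleq F((p,1]).
\]
A user with the highest total score is accused.

\emph{Innocent users.} Condition on the biases, the forgery and an innocent user's groups. That user's variables $\xi$ are then independent with mean zero. By (\ref{eq:density}), $\E\xi^2\le4\pi^2<40$ and $|t\xi|\le2\pi t/\sqrt\delta<1$. Hence $\E e^{t\xi}\le1+40t^2\le e^{40t^2}$, and the total score $S$ satisfies
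\begin{equation}
 \E e^S\le1 .
 \label{eq:innocent}
\end{equation}

\emph{Colluders.} Condition on the colluders' labels in all segments and on the forgery. This fixes the claims. Given the labels, the forgery is independent of the biases, so the biases remain independent, each with its posterior given the labels.

Consider a claim $(i,j,\beta)$. Suppose that $n_i$ colluders are in group $i$ and that $\ell$ of them have $\zeta_j=\beta$. Since $F$ is symmetric, the posterior of $p$ is proportional to $f\,\rd F$, where $f(p)=p^\ell(1-p)^{n_i-\ell}$. On $(\delta,1-\delta)$, the sum of $\xi$ over these colluders equals $\bar Ff'/(\varphi f)$. Integration by parts gives its conditional mean:
\begin{equation}
 \frac{\int_\delta^{1-\delta}\bar F(p)f'(p)\,\rd p}{\int f\,\rd F}=1-\frac{f(\delta)}{\int f\,\rd F}.
 \label{eq:gain}
\end{equation}
Because of the atom at $\delta$, this is always at least $-3$.

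Now suppose that the claim is true, so that $\ell\ge1$, and that $n_i\le\nu$. For $p\in[\frac1{4\nu},\frac1{2\nu}]$ we have
\[
 f(p)/f(\delta)\ge(p/\delta)(1-p)^\nu\ge125\nu .
\]
This interval has $F$-mass at least $1/(4\pi\nu)$. Thus $\int f\,\rd F\ge8f(\delta)$, and (\ref{eq:gain}) is at least $7/8$.

Let $n_*=\max_in_i$ in a given segment. If $n_*\le\nu$, the average of (\ref{eq:gain}) over the $k$ claims is at least $\frac{15}{16}\cdot\frac78-\frac3{16}>\frac58$. If $n_*>\nu$, it is at least $-3$. The terms $40t^2$ cost the coalition at most $tkn_*/(5\nu)$. In both cases the coalition's summed score in the segment has conditional mean at least
\begin{equation}
 tk\left(\frac58-\frac{4n_*}{\nu}\right).
 \label{eq:segment}
\end{equation}
By Jensen's inequality, $e^{\E n_*}\le a\,\E e^{n_1}\le ae^{(e-1)c/a}$. So $\E n_*\le\nu/32$, and (\ref{eq:segment}) has expectation at least $tk/2$.

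The values $n_*$ are i.i.d.\ over the segments. The segment scores are conditionally independent and bounded uniformly in $m$. By the law of large numbers and Chebyshev's inequality, the coalition's total exceeds $mtk/3$ with probability tending to~1. Some colluder then has a score above $mtk/(3c)$. By (\ref{eq:innocent}), the probability that any innocent user reaches this level is at most $ne^{-mtk/(3c)}$. Every rate below $tk/(3c)$ is therefore achievable. \QED

\subsection{Amplitudes that survive averaging}

We will let group $i$ write its sign $\zeta_j$ with an amplitude $A_{ij}\ge0$. Suppose that the colluders give total weight $\lambda_i$ to group $i$. Define the \emph{margin} of row $i$ in column $j$ as
\[
 \lambda_iA_{ij}-\sum_{l\ne i}\lambda_lA_{lj}.
\]
If the margin is positive, then coordinate $j$ of the average has a sign that some colluder in group $i$ received. We need many such columns for \emph{every} $\vec\lambda$. Heavy-tailed amplitudes provide them. The same kind of scaling is used to isolate one term of a sum in precision sampling \cite{AKO}.

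\begin{lemma}
\label{lem:matrix}
Let $0<\eta\le1/2$ and $\theta=\eta/144$, and let $a,b$ be positive integers with $\theta b\ge512a$. There is a nonnegative $a\times b$ matrix $A$ with these properties.
\begin{enumerate}
\item Every row has $\sum_jA_{ij}\le2ba^\eta/\theta$ and $\sum_jA_{ij}^2\le L\triangleq4\cdot10^4\,ba^{1+2\eta}/\theta$.
\item For every probability vector $\vec\lambda$ on $[a]$, at least $\theta b/16$ columns contain a row with margin at least $1/(6\theta)$.
\end{enumerate}
\end{lemma}

\Proof We start with $N=2a$ rows and later discard half. Let the $U_{ij}$ be independent and uniform on $(0,1)$, and put
\[
 \tau=\frac{\theta}{2N},\qquad A_{ij}=U_{ij}^{-1-\eta}\,\mathbf 1[U_{ij}\ge\tau].
\]

\emph{Finitely many patterns.} A \emph{pattern} consists of a vector $\vec w$ of $N$ positive multiples of $1/N$ with $\sum_iw_i\le2$, and a set $H\subseteq[N]$ with $\sum_{i\in H}w_i\ge1/2$. There are at most $\binom{2N}{N}2^N\le8^N$ patterns. For a given pattern, call column $j$ \emph{good at} $i\in H$ if
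\[
 \tau\le U_{ij}\le\theta w_i,\qquad
 U_{lj}\ge\frac{w_l}8\ \text{ for all }l\ne i,\qquad
 \sum_{l\ne i}\Big(\frac{w_l}{U_{lj}}\Big)^{1+\eta}\le\frac{24}\eta .
\]
The first condition has probability at least $\theta w_i/2$ and is independent of the other two. The second fails with probability at most $1/4$. Moreover,
\[
 \E\sum_l\Big(\frac{w_l}{U_{lj}}\Big)^{1+\eta}\mathbf 1[U_{lj}\ge w_l/8]\le\frac{8^\eta}\eta\sum_lw_l\le\frac6\eta .
\]
By Markov's inequality, the last two conditions hold together with probability at least $1/2$.

Since $\theta<1/8$, a column is good at no more than one row. It is therefore good at some row with probability at least $\sum_{i\in H}\theta w_i/4\ge\theta/8$. By the Chernoff bound, the probability that some pattern has fewer than $\theta b/16$ good columns is at most $8^Ne^{-\theta b/64}\le(8e^{-4})^N<1/4$.

\emph{Row sums.} We have $\E A_{ij}\le\tau^{-\eta}/\eta$ and $\E A_{ij}^2\le\tau^{-1-2\eta}$, where $\tau^{-\eta}=(576a/\eta)^\eta\le34a^\eta$. Each bound in property~1 is thus at least eight times the corresponding expectation. A row violates property~1 with probability at most $1/4$, so with probability at least $1/2$ there are $a$ rows that satisfy it. Fix an outcome in which this happens and every pattern has at least $\theta b/16$ good columns. Keep $a$ such rows.

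\emph{Arbitrary weights.} Extend $\vec\lambda$ by zero on the discarded rows. Write $\lambda_i=(Z\hat w_i)^{1+\eta}$, where $\hat{\vec w}$ is a probability vector and $Z=\sum_i\lambda_i^{1/(1+\eta)}\ge1$. Let $w_i$ be the least multiple of $1/N$ strictly above $\hat w_i$, and let $H=\{i:\hat w_i\ge1/(2N)\}$. This is a pattern. Every $i\in H$ is a retained row and has $w_i\le3\hat w_i$. In a column that is good at $i$, the margin of row $i$ is at least
\[
 Z^{1+\eta}\Big[(3\theta)^{-1-\eta}-\frac{24}\eta\Big]\ge\frac1{3\theta}-\frac1{6\theta}=\frac1{6\theta}.
\]
This proves property~2. \QED

\subsection{The constellation}

The reader must also know the weights $\vec\lambda$. We reserve $a$ samples in which the average records them.

\begin{lemma}
\label{lem:constellation}
Let $\kappa_0=10^{-7}$ and $0<\eta\le1/2$. If an integer $a\ge1$ satisfies
\[
 a\le\kappa_0\eta d\qquad\text{and}\qquad a^{1/2+\eta}\eps\le\kappa_0\eta,
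\]
then there is an $(a,k)$-readable constellation with $k\ge\eta d/4608$.
\end{lemma}

\Proof Put $b=d-a\ge d/2$. Then $\theta b\ge512a$, so Lemma~\ref{lem:matrix} applies. Put $k=\lceil\theta b/16\rceil$. With $\vec 1_i$ the $i$th unit vector of $\R^a$, define
\begin{equation}
 \vec x(i,\vec\zeta)=\frac1{\sqrt2}\left(\vec 1_i,\ \frac{A_{i1}\zeta_1}{\sqrt L},\ldots,\frac{A_{ib}\zeta_b}{\sqrt L}\right)\in\mathcal B .
\end{equation}
Write $\sqrt2\,\vec y=(\vec y',\vec y'')\in\R^a\times\R^b$. The reader computes the Euclidean projection $\hat{\vec\lambda}$ of $\vec y'$ onto the probability simplex. It takes the first $k$ columns $j$ in which some row $i$ has margin at least $1/(6\theta)$ for $\hat{\vec\lambda}$. For each it claims $(i,j,\mathrm{sign}\,y''_j)$.

Let $\vec y$ be within $\eps$ of a convex combination with group weights $\vec\lambda$. Then
\[
 \vec y'=\vec\lambda+\vec e',\qquad y''_j=\bar y_j/\sqrt L+e''_j,\qquad \|\vec e'\|^2+\|\vec e''\|^2\le2\eps^2,
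\]
where $\bar y_j$ is the weighted average of the values $A_{ij}\zeta_j$. Projection does not increase distances, so $\sum_l|\hat\lambda_l-\lambda_l|\le\sqrt{2a}\,\eps$.

If a claim $(i,j,\beta)$ is false, every label of group $i$ in the combination has $\zeta_j=-\beta$. Hence
\[
 \beta\bar y_j\le-\lambda_iA_{ij}+\sum_{l\ne i}\lambda_lA_{lj}
 \le-\frac1{6\theta}+\sum_l|\hat\lambda_l-\lambda_l|A_{lj}.
\]
Since $\beta y_j''\ge0$, either $\sum_l|\hat\lambda_l-\lambda_l|A_{lj}$ or $\sqrt L\,|e_j''|$ is at least $1/(12\theta)$. Put $X=a^{1/2+\eta}\eps$. Summing over $j$ and using the row bounds, the numbers of columns of these two kinds are at most
\[
 12\theta\cdot\sqrt{2a}\,\eps\cdot\frac{2ba^\eta}\theta\le34\,bX
 \qquad\text{and}\qquad
 (12\theta)^2L\cdot2\eps^2\le1.2\cdot10^7\,\theta bX^2 .
\]
For $X\le\kappa_0\eta$, each is at most $\theta b/512\le k/32$. \QED

\begin{theorem}
\label{thm:lower}
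There is an absolute constant $\kappa>0$ such that, for all $c,d\ge1$ and $0<\eps\le1/4$,
\[
 C_c(d,\eps)\ge\frac{\kappa\,ds}{c^2\ln^3(2s)}.
\]
If moreover $c\ge d\ln d$ and $\eps\le d^{-1/2-\eta}$ with $0<\eta\le1/2$, then $C_c(d,\eps)\ge\kappa\eta^3d^2/c^2$.
\end{theorem}

\Proof The cube and Lemma~\ref{lem:code} always give $C_c(d,\eps)\ge d/(38400c^2)$. If $a$ satisfies the conditions of Lemma~\ref{lem:constellation} and $a\ln a\le c$, then Lemmas~\ref{lem:code} and~\ref{lem:constellation} give
\begin{equation}
 C_c(d,\eps)\ge10^{-9}\,\eta\,da/c^2 .
 \label{eq:rate}
\end{equation}

For the first statement, the cube suffices when $s$ is below an absolute constant. For larger $s$, take $\eta=1/\ln s\le1/2$ and $a=\lfloor(\kappa_0\eta/e)^2s\rfloor\ge1$. Then $a^\eta\le e$ and $\eps\le s^{-1/2}$, so $a^{1/2+\eta}\eps\le\kappa_0\eta$. Also $a\le\kappa_0\eta d$ and $a\ln a\le s\le c$. Now (\ref{eq:rate}) applies.

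For the second statement, take $a=\lfloor(\kappa_0\eta)^2d\rfloor$. If $a=0$, then $\eta^2d<\kappa_0^{-2}$ and the cube suffices. Otherwise $a\le\kappa_0\eta d$, $a^{1/2+\eta}\eps\le(\kappa_0\eta)^{1+2\eta}\le\kappa_0\eta$ and $a\ln a\le c$, so (\ref{eq:rate}) applies again. \QED

\section{Matching attacks and the capacity}
\label{sec:attack}

Each of the three terms in $s$ corresponds to an attack. The first two are classical: interleaving, and averaging followed by noise \cite{EKK}. The third attack uses the freedom in the weights to produce noise that stays inside the convex hull.

\subsection{Noise shaped like the convex hull}

Gaussian noise adapted to the data is used in private mean estimation \cite{Brown}. The ordinary covariance is unsuitable here, because one colluder can change it completely. We use instead Lewis's change of density \cite{Lewis} with a very small exponent; see \cite{CP} for its stability properties. Put
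\[
 D=d+1,\qquad r=\frac1{\ln(96d/\eps^2)},\qquad \sigma^2=\frac1{32\ln(eD)},\qquad \gamma=\frac{66D}{rc}.
\]
Note that $r<1/7$. For $x\in\mathcal B^c$, let $\mu=\mu_x$ be the law of
\[
 \vec v=(1,\ \vec x_l+\vec e)\in\R^D,
\]
where $l$ is uniform on $[c]$ and $\vec e$ is independent and uniform on $\{\pm\eps/(2\sqrt d)\}^d$. Thus $\|\vec e\|=\eps/2$ and $\|\vec v\|\le2$. For a positive definite $D\times D$ matrix $M$, define the following functions of $\vec v$:
\[
 \omega=(\vec v^TM^{-1}\vec v)^r,\qquad \vec u=\frac{M^{-1/2}\vec v}{\|M^{-1/2}\vec v\|}.
\]

\begin{lemma}
\label{lem:lewis}
For each $x$ there is a unique positive definite $M$ such that
\begin{equation}
 D\int\omega\,\vec u\vec u^T\,\rd\mu=I .
 \label{eq:iso}
\end{equation}
For this $M$ we have $\omega\le33$ whenever $\|\vec v\|\le2$. Let $G_x$ be the Gaussian distribution with mean $\vec g=DM^{1/2}\int\omega\vec u\,\rd\mu$ and covariance $\sigma^2M$. If $\gamma\le1/4$, then $\KL(G_x\|G_{x'})\le\gamma^2/\sigma^2$ for all neighbours $x,x'$.
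\end{lemma}

The proof is in Appendix~\ref{app:lewis}. Taking the trace in (\ref{eq:iso}) gives $\int\omega\,\rd\mu=1$. Pairing with a unit vector and using Cauchy--Schwarz, (\ref{eq:iso}) also gives, for every real function $f$,
\begin{equation}
 \Big\|D\int\omega f\vec u\,\rd\mu\Big\|^2\le D\int\omega f^2\,\rd\mu .
 \label{eq:bessel}
\end{equation}

To test a draw from $G_x$ we use a conical form of Tukey depth, which is the score used in \cite{BMNS,KSS}. For $T\subseteq[c]$, let $K_T$ be the closed convex cone generated by all vectors $(1,\vec x_l+\vec e)$ with $l\notin T$. In particular $K_{[c]}=\{\vec0\}$. For $\vec z\ne\vec0$ put
\[
 \mathrm{depth}_x(\vec z)=\min\{|T|:\vec z\notin K_T\},
\]
and put $\mathrm{depth}_x(\vec0)=0$. Changing one entry of $x$ changes the depth by at most 1, since that entry can be added to $T$.

\begin{lemma}
\label{lem:depth}
If $\vec Z\sim G_x$, then $\mathrm{depth}_x(\vec Z)\ge c/(132D)$ with probability at least $1/2$.
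\end{lemma}

\Proof Write $\vec Z=\vec g+\sigma M^{1/2}\vec N$ with $\vec N$ standard normal. By (\ref{eq:iso}),
\[
 M^{-1/2}\vec Z=D\int\omega\,(1+\sigma\vec N\cdot\vec u)\,\vec u\,\rd\mu .
\]
Split $\sigma\vec N\cdot\vec u=f_0+f_1$, where $f_0$ is the value clipped to $[-\frac14,\frac14]$, and put $\vec\rho=D\int\omega f_1\vec u\,\rd\mu$. A standard normal variable satisfies $\E(|N_1|-y)_+^2\le e^{-y^2/2}$ for $y\ge0$. With (\ref{eq:bessel}) this gives
\[
 \E\|\vec\rho\|^2\le D\sigma^2e^{-1/(32\sigma^2)}=\sigma^2/e<1/32 .
\]
So $\|\vec\rho\|\le1/4$ with probability at least $1/2$. Assume that this holds. By (\ref{eq:iso}), $\vec\rho=D\int\omega(\vec\rho\cdot\vec u)\vec u\,\rd\mu$, and therefore
\[
 M^{-1/2}\vec Z=D\int\omega f\vec u\,\rd\mu,\qquad f=1+f_0+\vec\rho\cdot\vec u\in[\tfrac12,\tfrac32].
\]
In particular $\vec Z$ is a positive combination of the vectors $\vec v$, so $\vec Z\neq\vec0$.

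Suppose that $\vec Z\notin K_T$. By separation there is a unit vector $\vec w$ with $\vec w\cdot M^{-1/2}\vec Z>0$ such that $\phi=\vec w\cdot\vec u\le0$ on all generators of $K_T$. Let $\phi_+$ and $\phi_-$ be the positive and negative parts of $\phi$. The bounds on $f$ give $\int\omega\phi_-\,\rd\mu\le3\int\omega\phi_+\,\rd\mu$. Since $|\phi|\le1$,
\[
 \frac1D=\int\omega\phi^2\,\rd\mu\le\int\omega|\phi|\,\rd\mu\le4\int\omega\phi_+\,\rd\mu\le4\cdot33\,\frac{|T|}c .
\]
Hence $|T|\ge c/(132D)$. \QED

\subsection{The upper bound}

\begin{theorem}
\label{thm:upper}
There is an absolute constant $K$ such that, for all $c,d\ge1$ and $0<\eps\le1/4$,
\[
 C_c(d,\eps)\le\min\left\{\frac{d\ln(5/\eps)}c,\quad\frac{Kd}{\eps^2c^2},\quad\frac{Kd^2\ln(2d)\ln^2(d/\eps)}{c^2}\right\}.
\]
\end{theorem}

\Proof \emph{First bound.} The coalition outputs the rounded vector of a uniformly chosen member. Define the reference $Q$ in the same way, except that it outputs a uniform point of $\mathcal Y$ when member $i$ is chosen. By convexity the divergence is at most $c^{-1}\ln|\mathcal Y|$. Now apply Lemma~\ref{lem:converse}.

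\emph{Second bound.} Let $\bar{\vec x}$ be the mean of the $\vec x_l$. In Lemma~\ref{lem:reject}, let $\psi$ be the identity and let the draw be Gaussian with mean $\bar{\vec x}$ and covariance $\eps^2I/(64d)$. Let $h_x(\vec z)$ be $2-4\|\vec z-\bar{\vec x}\|/\eps$, clipped to $[0,1]$. Condition~1 is immediate, and condition~2 follows from Markov's inequality. The means of neighbours differ by at most $2/c$, so condition~3 holds with $J=128d/(\eps c)^2$ and $\Delta=8/(\eps c)$.

\emph{Third bound.} It suffices to show $C_c(d,\eps)\le18\gamma^2/\sigma^2$. If $\gamma>1/4$, the first bound gives $C_c(d,\eps)\le D/(rc)=\gamma/66\le\gamma^2$, which is enough. Otherwise take $G_x$ from Lemma~\ref{lem:lewis} and put
\[
 h_x(\vec z)=\min\Big\{1,\ \frac{132D}c\,\mathrm{depth}_x(\vec z)\Big\},\qquad
 \psi(z_0,\vec z')=\vec z'/z_0,
\]
with $\psi=\vec0$ when $z_0=0$. If $h_x(\vec z)>0$, then $\vec z$ is a nonzero point of $K_\emptyset$. So $\psi(\vec z)$ is a convex combination of points $\vec x_l+\vec e$, which gives condition~1 of Lemma~\ref{lem:reject}. Condition~2 is Lemma~\ref{lem:depth}. Condition~3 holds with $J=\gamma^2/\sigma^2$ and $\Delta=132D/c\le\gamma$. Hence $C_c(d,\eps)\le16\gamma^2/\sigma^2+64\gamma^2\le18\gamma^2/\sigma^2$. \QED

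\subsection{The main result}

\begin{theorem}
\label{thm:main}
There are absolute constants $\kappa',K'>0$ such that, for all $c,d\ge1$ and $0<\eps\le1/4$,
\[
 \frac{\kappa'}{\ln^3(1/\eps)}\cdot\frac{d\min\{c,d,\eps^{-2}\}}{c^2}
 \ \le\ C_c(d,\eps)\ \le\
 K'\ln^3(1/\eps)\cdot\frac{d\min\{c,d,\eps^{-2}\}}{c^2}.
\]
\end{theorem}

\Proof Since $s\le\eps^{-2}$, we have $\ln(2s)\le3\ln(1/\eps)$, and Theorem~\ref{thm:lower} gives the lower bound. For the upper bound, use the first term of Theorem~\ref{thm:upper} if $s=c$ and the second if $s=\eps^{-2}$. If $s=d$, then $d\le\eps^{-2}$. In that case $\ln(2d)$ and $\ln(d/\eps)$ are both at most $3\ln(1/\eps)$, and the third term applies. \QED

\section{Discussion}
\label{sec:disc}

Theorem~\ref{thm:main} can be restated as an amount of content. As $n\to\infty$ with $c$, $d$ and $\eps$ fixed, the total number of samples needed to catch one colluder is
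\[
 md\ \approx\ c^2\ln n\,\Big(\frac1c+\frac1d+\eps^2\Big),
\]
up to the logarithmic factor in the theorem. For $d=1$ this is the quadratic length of Tardos codes. For long segments and small noise it is linear in $c$. In between, the freedom to choose new weights every $d$ samples is worth about as much to the colluders as noise of relative power $1/d$.

This also shows where the gain from large alphabets lies when averaging is allowed. By Lemma~\ref{lem:radon}, each symbol that obeys the Marking Assumption costs a dimension when $c>d$. The factor $q-1$ in \cite{BS} is then no gain per sample. A gain per sample does exist, and it is of order at least $d$ when $\eps\le1/d$ and $c\ge d\ln d$. Our code obtains it with exponentially many signals and a detector that reports many partial facts about them. Its decoder scores the users separately, in $O(d)$ operations per user and segment once the claims have been read.

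The result has several limits.
\begin{itemize}
\item The colluders must use one set of weights within a segment. This is the signal-level form of the assumption in \cite{BS} that a symbol cannot be attacked in parts. If segments can be split, then $d$ must be taken as the size of the parts.
\item Our constants are very large, and the matrix in Lemma~\ref{lem:matrix} comes from a probabilistic argument. We claim no improvement for small $d$.
\item We have not closed the logarithmic gap. In particular, the upper bound gives no information at $\eps=0$.
\end{itemize}
It remains open to determine the correct logarithmic factors and to find an explicit matrix with the properties of Lemma~\ref{lem:matrix}.

\appendix

\section{Proof of Lemma~\ref{lem:lewis}}
\label{app:lewis}

We allow $\mu$ to be a mixture of two measures $\mu_x$, so that we can move continuously between neighbours.

\medskip\noindent\emph{A lower bound on $\int\omega\,\rd\mu$.}
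Fix a unit vector $\vec w=(w_0,\vec w')$ and a point $\vec x_l\in\mathcal B$, and put $y=w_0+\vec w'\cdot\vec x_l$. Then $1\le2y^2+3\|\vec w'\|^2$. Averaging over $\vec e$ gives
\[
 \E(\vec w\cdot\vec v)^2=y^2+\frac{\eps^2\|\vec w'\|^2}{4d}\ge\frac{\eps^2}{12d}.
\]
The variable $\vec w\cdot\vec v$ is a constant plus a weighted sum of independent signs. Its fourth moment is therefore at most three times the square of its second moment. The Paley--Zygmund inequality gives $(\vec w\cdot\vec v)^2\ge\eps^2/(24d)$ with probability at least $1/12$.

Let $M$ be positive definite, put $\Lambda=\|M^{-1}\|$, and let $\vec w$ be a top eigenvector of $M^{-1}$. By the choice of $r$,
\begin{equation}
 \int\omega\,\rd\mu\ge\frac1{12}\Big(\frac{\Lambda\eps^2}{24d}\Big)^r=\frac{(4\Lambda)^r}{12e}.
 \label{eq:coercive}
\end{equation}

\noindent\emph{Existence and uniqueness.}
We use geodesic convexity, as is standard for robust covariance estimators \cite{Wiesel}. Let
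\[
 \Phi(M)=\frac Dr\int\omega\,\rd\mu+\ln\det M .
\]
We have $\ln\det M\ge\ln\|M\|-(D-1)\ln\Lambda\ge-D\ln\Lambda$. Together with (\ref{eq:coercive}), this bounds first $\Lambda$ and then $\|M\|$ on each sublevel set. So $\Phi$ attains its minimum.

For a symmetric matrix $H\ne0$, consider the curve $t\mapsto M^{1/2}e^{tH}M^{1/2}$. Along it, the derivatives of $\Phi$ at $t=0$ are
\begin{align*}
 \Phi'&=\mathrm{Tr}\,H-D\int\omega\,\vec u^TH\vec u\,\rd\mu,\\
 \Phi''&=D\int\omega\big[\|H\vec u\|^2-(1-r)(\vec u^TH\vec u)^2\big]\rd\mu\ \ge\ rD\int\omega\|H\vec u\|^2\,\rd\mu\ >\ 0 .
\end{align*}
The last inequality holds because the support of $\mu$ spans $\R^D$. Any two positive definite matrices lie on such a curve, and the curve has the same form when based at any of its points. Hence $\Phi$ has exactly one critical point, and its Hessian there is nondegenerate. The critical point equation is (\ref{eq:iso}).

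At this point $\int\omega\,\rd\mu=1$. So (\ref{eq:coercive}) gives $\omega\le(4\Lambda)^r\le12e<33$ for $\|\vec v\|\le2$.

\medskip\noindent\emph{Changing one colluder.}
For neighbours $x,x'$ put $\mu_t=(1-t)\mu_{x'}+t\mu_x$, where $0\le t\le1$. The signed measure $\dot\mu$ has total mass at most $2/c$ in absolute value. By the implicit function theorem, $M=M_t$ and $\vec g=\vec g_t$ are smooth in $t$. They satisfy
\[
 M=D\int(\vec v^TM^{-1}\vec v)^{r-1}\vec v\vec v^T\,\rd\mu_t,\qquad
 \vec g=D\int(\vec v^TM^{-1}\vec v)^{r-1/2}\,\vec v\,\rd\mu_t .
\]
Put $H=M^{-1/2}\dot MM^{-1/2}$. The logarithmic derivative of $\vec v^TM^{-1}\vec v$ is $-\vec u^TH\vec u$, so
\begin{align}
 H&=D\int\omega\,\vec u\vec u^T\,\rd\dot\mu+(1-r)D\int\omega\,(\vec u^TH\vec u)\,\vec u\vec u^T\,\rd\mu_t,
 \label{eq:dM}\\
 M^{-1/2}\dot{\vec g}&=D\int\omega\,\vec u\,\rd\dot\mu+(\tfrac12-r)D\int\omega\,(\vec u^TH\vec u)\,\vec u\,\rd\mu_t .
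 \label{eq:dg}
\end{align}
By (\ref{eq:iso}),
\begin{equation}
 D\int\omega(\vec u^TH\vec u)^2\,\rd\mu_t\le D\int\omega\|H\vec u\|^2\,\rd\mu_t=\|H\|_F^2 .
 \label{eq:quartic}
\end{equation}
Taking the Frobenius inner product of (\ref{eq:dM}) with $H$ gives
\[
 \|H\|_F^2\le\frac{66D}c\|H\|_F+(1-r)\|H\|_F^2 ,
\]
and hence $\|H\|_F\le\gamma$. Applying (\ref{eq:bessel}) and (\ref{eq:quartic}) to (\ref{eq:dg}) gives $\|M^{-1/2}\dot{\vec g}\|\le r\gamma+\gamma/2\le\gamma$.

\medskip\noindent\emph{The divergence.}
Assume $\gamma\le1/4$. Since $\dot M\preceq\gamma M$, we have $M_t\preceq e^\gamma M_0$, that is, $\|M_0^{-1/2}M_t^{1/2}\|^2\le e^\gamma$. Put $E=M_0^{-1/2}(M_1-M_0)M_0^{-1/2}$. Integrating over $t$ gives
\[
 \|E\|_F\le e^\gamma\gamma<\tfrac12,\qquad \|M_0^{-1/2}(\vec g_1-\vec g_0)\|^2\le e^\gamma\gamma^2 .
\]
Each eigenvalue $y$ of $E$ satisfies $y-\ln(1+y)\le y^2$. The formula for the divergence of two Gaussians now yields
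\[
 \KL(G_x\|G_{x'})=\frac{\|M_0^{-1/2}(\vec g_1-\vec g_0)\|^2}{2\sigma^2}+\frac{\mathrm{Tr}\,E-\ln\det(I+E)}2
 \le\frac{e^\gamma\gamma^2}{2\sigma^2}+\frac{e^{2\gamma}\gamma^2}2\le\frac{\gamma^2}{\sigma^2},
\]
where the last step uses $\gamma\le1/4$ and $\sigma^2\le1/32$. \QED

\end{document}
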